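\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Ex}[Thm]{Example}

\newcommand{\M}{\mathsf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Wh}{\operatorname{Wh}}

\title{\LARGE\bf On domains of attraction of semi-flows\\ on manifolds of dimension at least eight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize when a compact subpolyhedron of codimension at least three, in an open piecewise linear manifold of dimension at least eight, is a globally asymptotically stable attractor of some continuous semi-flow. We also characterize which one-ended manifolds of this kind are the domain of attraction of some compact attractor. Both answers involve a new obstruction, carried by the fundamental group at infinity.
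\end{abstract}

\section{Introduction}
This note gives a complete list of topological obstructions to global asymptotic stability under continuous semi-flows, for polyhedral attractors of codimension at least three in manifolds of dimension at least eight.

The familiar obstructions say that an attractor resembles its domain of attraction. The domain of attraction of an equilibrium is contractible~\cite[Thm.~21]{Sontag}, see also~\cite{BB}. Moulay \& Bhat extended this to compact attractors of semi-flows~\cite{MB}. Jongeneel then identified cofibrations as the attractors onto which the domain of attraction strongly deformation retracts~\cite{Jongeneel}. This leaves the converse open: if a manifold deformation retracts onto a well-behaved compact set, what else can prevent this set from being a global attractor?

For flows the situation is rigid. For instance, the domain of attraction of an equilibrium is Euclidean~\cite{Wilson}. Under a semi-flow, however, orbits may merge. From dimension five on there are non-Euclidean manifolds with a complete $\mathrm{CAT}(0)$ metric~\cite{DJ,AG}, in contrast with dimension four~\cite{LNS}, and contracting along geodesics turns each of them into the domain of attraction of a point.

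Let $\M$ be a connected open piecewise linear (PL) manifold of dimension $n\geq 8$ and let $A\subset\M$ be a compact subpolyhedron of codimension at least three. We show (Theorem~\ref{thm:main}) that $A$ is a global attractor of some semi-flow if and only if
\begin{enumerate}[(i)]
\item $A$ is a strong deformation retract of $\M$;
\item the end of $\M$ satisfies the finiteness and torsion conditions of Chapman \& Siebenmann; and
\item the fundamental group at infinity is a tower of extensions of $\pi_1(\M)$ by \emph{continuously perfect} groups.
\end{enumerate}
The last notion is introduced in Definition~\ref{def:cp}. It lies strictly between being perfect and being generated by finitely generated perfect subgroups, and the theorem is false for either of these two. In particular, there is a compact manifold whose interior deformation retracts onto an embedded circle that no semi-flow can render globally asymptotically stable (Example~\ref{ex:BG}). Theorem~\ref{thm:free} treats one-ended manifolds when the attractor is not prescribed. Necessity holds in every dimension. The semi-flows that we construct are merely continuous and they fix $A$ pointwise.

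The closest earlier work belongs to geometric topology. Daverman \& Walsh~\cite{DW} and Daverman \& Tinsley~\cite{DT86} crush families of acyclic sets to obtain new manifolds. The latter realize the normal closure of any finitely generated perfect subgroup as the kernel of an acyclic map. For certain other kernels they obtain laminations instead~\cite{DT94}. Guilbault \& Tinsley~\cite{Gu,GT} extend Siebenmann's end theorem~\cite{Sieb} to \emph{pseudo-collars}, which allow arbitrary perfect kernels. Adiprasito \& Funar~\cite{AF} use pseudo-collars and finite acyclic complexes to study a polyhedral counterpart of our question, namely collapsibility. We borrow from all of these. What is new is the exact condition~(iii), its realization by nested families of $2$-complexes (Section~\ref{sec:families}), and the use of overlapping \emph{plugs} (Section~\ref{sec:plugs}), which makes a pseudo-collar unnecessary.

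\textit{Notation and technical preliminaries}: Throughout, $\M$ is a connected, noncompact, second countable PL $n$-manifold without boundary. Smooth manifolds are covered through triangulation. A nonempty compact space is \emph{acyclic} when it has the \v{C}ech cohomology of a point for all coefficient groups. A group $P$ is \emph{perfect} when $H_1(P)=0$ and \emph{superperfect} when also $H_2(P)=0$. We freely use general position, regular neighbourhoods and the $s$-cobordism theorem~\cite{RS}, the sum and duality formulas for torsion~\cite{Milnor}, and Alexander duality and the Vietoris--Begle theorem~\cite{Bredon}. In particular, removing a subpolyhedron of codimension at least three affects neither connectedness nor $\pi_1$. Also, homotopic PL embeddings of a compact $2$-polyhedron in the interior of a manifold of dimension at least six are ambient isotopic.

\section{Continuous dynamical systems}
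A \emph{semi-flow} on $\M$ is a continuous map $\varphi:\R_{\geq0}\times\M\to\M$ with $\varphi^0=\mathrm{id}_{\M}$ and $\varphi^s\circ\varphi^t=\varphi^{s+t}$.

\subsection{Stability}
\begin{Def}[Global attractor]
A nonempty compact set $A\subset\M$ is a global attractor of $\varphi$, and $\M$ is its domain of attraction, when
\begin{enumerate}[(i)]
\item $\varphi^t(A)=A$ for all $t\geq0$;
\item each neighbourhood of $A$ contains the orbits of all points of some smaller neighbourhood; and
\item each orbit eventually stays in each neighbourhood of $A$.
\end{enumerate}
\end{Def}

Let $A$ be a global attractor. We recall a standard Lyapunov function. Choose a metric $d$ on $\M$ with compact closed balls and put
\[
V(x):=\sup_{t\geq0}\,(2-e^{-t})\,d(\varphi^t(x),A).
\]
By (ii) and (iii), $d(\varphi^t(x),A)\to0$ locally uniformly in $x$. Hence $V$ is continuous and the supremum is attained. It follows that $V$ strictly decreases along orbits as long as they are outside $A=V^{-1}(0)$. Since $V\geq d(\cdot,A)$, the function $V$ is proper.

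For $c>0$, let $r_c(x)$ be the first point of the orbit of $x$ in $\{V\leq c\}$. By strict decrease, $r_c(x)$ is continuous in $(c,x)$, and $r_b\circ r_c=r_b$ for $b\leq c$. Letting $b$ run from $\infty$ to $c$, the maps $r_b$ strongly deformation retract any positively invariant set containing $\{V\leq c\}$ onto $\{V\leq c\}$.

The next lemma limits how orbits can merge. For geodesic contractions, compare~\cite{Thurston}.

\begin{Lem}[Backward funnels]\label{lem:funnel}
For $0\leq a<b$, the map
\[
\psi:\{V>b\}\to\{V>a\},\quad \psi(y):=r_{V(y)-b+a}(y),
\]
is proper, is homotopic to the inclusion and has acyclic fibres.
\end{Lem}
\begin{proof}
Only the last claim needs proof. Let $V(x)=c>a$, put $e:=c+b-a$ and let $\Phi:=r_c^{-1}(x)\cap\{V\leq e\}$. Then $\psi^{-1}(x)=\Phi\cap\{V=e\}$. The compact set $\Phi$ contracts to $x$ along orbits, so the orientation sheaf of $\M$ is constant on it.

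Let $O:=\{V<e\}$. Both $O$ and $O\setminus\Phi$ are positively invariant and contain $\{V\leq c/2\}$. Hence $H_*(O,O\setminus\Phi)=0$, with any coefficients. By duality,
\[
\check H^*(\Phi,\psi^{-1}(x))=\check H^*_c(\Phi\cap O)=0 .
\]
As $\Phi$ is contractible, $\psi^{-1}(x)$ is nonempty and acyclic.
\end{proof}

In particular, every orbit extends backwards. The absence of start points, assumed in~\cite{Jongeneel}, is therefore automatic here.

\subsection{End theory}
A \emph{neighbourhood of infinity} is a set whose complement has compact closure. Suppose that $\M$ is \emph{one-ended}, that is, it has arbitrarily small connected neighbourhoods of infinity. Choose connected neighbourhoods of infinity $O_1\supset O_2\supset\cdots$ that are closed subsets and codimension-zero PL submanifolds, with $O_{i+1}\subset\inte O_i$ and $\bigcap_iO_i=\emptyset$. We write
\[
N_i:=\partial O_i,\quad W_{a,b}:=O_a\setminus\inte O_b,\quad \Gamma_i:=\pi_1(O_i),
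\]
with base points along a proper ray. The tower $\Gamma_1\leftarrow\Gamma_2\leftarrow\cdots$ is the \emph{fundamental group at infinity}. It is \emph{represented} by a tower $G_0\leftarrow G_1\leftarrow\cdots$ when, after passing to subsequences that retain $G_0$, there are homomorphisms
\begin{equation}\label{equ:ladder}
\Gamma_1\leftarrow G_1\leftarrow\Gamma_2\leftarrow G_2\leftarrow\cdots
\end{equation}
any two consecutive ones of which compose to a bonding map. It is represented \emph{over $\pi_1(\M)$} when, in addition, $G_0=\pi_1(\M)$ and~\eqref{equ:ladder} commutes with the maps to $\pi_1(\M)$. For towers of epimorphisms, which is all we need, the ray is immaterial~\cite{Gu}.

Suppose that every $O_i$ has the homotopy type of a finite complex. In the usual terminology, $\M$ is inward tame and $\sigma_\infty(\M)=0$. Choose finite complexes $O_i'\supset N_i$ and homotopy equivalences $O'_i\to O_i$ relative to $N_i$. They induce equivalences $O_i'\to W_{i,i+1}\cup O'_{i+1}$, with Whitehead torsions $\tau_i\in\Wh(\Gamma_i)$. The class $\tau_\infty(\M)$ of $(\tau_i)_i$ in $\varprojlim^1\Wh(\Gamma_i)$ is independent of all choices. It vanishes when $\tau_i=\mu_i-\mu_{i+1}$ for some $\mu_i\in\Wh(\Gamma_i)$, where we suppress the bonding maps. See~\cite{CS,GG} for details.

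\begin{Def}[CS conditions]
We say that $\M$ satisfies the Chapman--Siebenmann (CS) conditions when every $O_i$ has finite homotopy type and $\tau_\infty(\M)=0$.
\end{Def}

The interior of a compact manifold satisfies these conditions trivially. We will use the following two results.

\begin{Thm}[{\cite{CS}, see~\cite[Sec.~1.2]{GG}}]\label{thm:CS}
Suppose that $\M$ has a metrizable compactification $\widehat\M$ with a homotopy $H_t:\widehat\M\to\widehat\M$ such that $H_0=\mathrm{id}$ and $H_t(\widehat\M)\subseteq\M$ for $t>0$. Then $\M$ satisfies the CS conditions.
\end{Thm}

\begin{Thm}[{\cite[Generalized $(n-3)$-Neighborhoods Theorem and Sec.~8]{Gu}}]\label{thm:Gu}
Let $\M$ be one-ended with $n\geq6$. Suppose that every $O_i$ has finite homotopy type and that the fundamental group at infinity is represented by a tower of epimorphisms. Then the $O_i$ can be chosen such that $N_i$ is connected, $\pi_1(N_i)\to\Gamma_i$ is an isomorphism, $\Gamma_{i+1}\to\Gamma_i$ is onto, and $H_*(O_i,N_i;\Z\Gamma_i)$ is a finitely generated free module concentrated in degree $n-2$.
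\end{Thm}

\section{Continuously perfect groups}
By Lemma~\ref{lem:funnel}, the preimage of a ball under $\psi$ has a perfect fundamental group. This holds for every radius, which suggests the following notion.

\begin{Def}[Continuously perfect]\label{def:cp}
A perfect chain is a direct system $(P_t)_{t\in[0,1]}$ of perfect groups such that $P_s\to P_t$ factors through a finitely presented group whenever $s<t$. A group $G$ is continuously perfect when each of its elements lies in the image of $P_0\to P_1\to G$, for some perfect chain and some homomorphism $P_1\to G$. A tower $G_0\leftarrow G_1\leftarrow\cdots$ is continuously perfect when, for all $l>k$, the map $G_l\to G_k$ is onto and has a continuously perfect kernel.
\end{Def}

The free product of two perfect chains is a perfect chain. Hence, one chain suffices for any finite subset of a continuously perfect group, and it is enough to verify the definition on generators. The property passes to quotients and to free products.

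A finitely generated perfect group is continuously perfect. Indeed, writing each generator as a product of commutators exhibits it as a quotient of a finitely presented perfect group, for which a constant chain works.

\begin{Prop}[Acyclic maps]\label{prop:acyclic}
Let $\psi:M_1\to M_0$ be a proper map with acyclic fibres between PL manifolds without boundary, with $M_0$ connected. Then $M_1$ is connected and $\psi_*:\pi_1(M_1)\to\pi_1(M_0)$ is onto, with a continuously perfect kernel.
\end{Prop}
\begin{proof}
A proper surjection with connected fibres has connected preimages of connected open sets. Applied to $\psi$, and to its pullback over the universal cover of $M_0$, this gives the first two claims.

In a chart of $M_0$, let $B_t$ be concentric open balls of radius $1+t$. By the Vietoris--Begle theorem, $\psi^{-1}(B_t)$ is connected and $P_t:=\pi_1(\psi^{-1}(B_t))$ is perfect. For $s<t$, the set $\psi^{-1}(B_s)$ lies in a compact connected subpolyhedron of $\psi^{-1}(B_t)$. So $(P_t)$ is a perfect chain, and it maps into $\ker\psi_*$.

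Let $Q\subseteq\ker\psi_*$ be generated by the conjugates of the images of $P_0$, for all charts. It remains to show that $Q=\ker\psi_*$. The regular covering of $M_1$ associated with $Q$ is trivial over each $\psi^{-1}(B_0)$. Its transition functions are locally constant, hence constant on the fibres of $\psi$, and so they descend to $M_0$. The covering is therefore pulled back from $M_0$, which gives $\ker\psi_*\subseteq Q$.
\end{proof}

\subsection{Acyclic families}\label{sec:families}
For the converse we realize perfect chains geometrically. The difficulty is to kill $H_2$ along a dense set of parameters, while using only finite complexes of dimension two.

In this subsection, a \emph{complex} is a finite $2$-complex with one vertex, and maps are based. Let $P$ be superperfect and let $I\subset\Z P$ be the augmentation ideal. Since $I/I^2=H_1(P)$, we have $I=I^2$.

Given a complex $Y$ and a homomorphism $P\to\pi_1(Y)$, form the Borel construction $E(Y):=\widetilde Y\times_P EP$ of the universal cover. Its fundamental group is $P$ and its second homotopy group is $\pi_2(Y)$. As $H_2(P)=0$, the spectral sequence of the universal cover gives a natural exact sequence
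\[
H_3(P)\to\pi_2(Y)/I\pi_2(Y)\to H_2(E(Y))\to0 .
\]
Let $J(Y)\supseteq I\pi_2(Y)$ be the kernel of $\pi_2(Y)\to H_2(E(Y))$. If $h:Y\to Y'$ is compatible with the homomorphisms from $P$, then naturality yields
\begin{equation}\label{equ:J}
J(Y')=h_*J(Y)+I\pi_2(Y').
\end{equation}

Now fix also a homomorphism $\pi_1(X)\to P$. A map $f:X\to Y$ inducing $\pi_1(X)\to P\to\pi_1(Y)$ lifts, canonically up to homotopy, to $\hat f:X\to E(Y)$. As $H_1(E(Y))=0$, the identity of $H_2(E(Y))$ corresponds to a unique class $u\in H^2(E(Y);H_2(E(Y)))$. We call $f$ \emph{$P$-good} when
\[
o(f):=\hat f^*u\in H^2(X;H_2(E(Y)))
\]
vanishes. A good map is zero on $H_1$, since $P$ is perfect. It is zero on $H_2$, since $\hat f_*$ is evaluation of $o(f)$.

Up to homotopy, the maps inducing the same homomorphism as $f$ are the maps $f+\delta$, obtained by altering $f$ on the $2$-cells by a cochain $\delta$ with values in $\pi_2(Y)$. The homotopy class of $f+\delta$ only depends on the class of $\delta$ in the twisted cohomology group $H^2(X;\pi_2(Y))$. Moreover, $o(f+\delta)-o(f)$ is the reduction of $\delta$ modulo $J(Y)$. Since $\pi_2(Y)\to H_2(E(Y))$ is onto, \emph{every composite $\pi_1(X)\to P\to\pi_1(Y)$ is induced by a $P$-good map}.

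\begin{Lem}[Subdivision]\label{lem:subdiv}
Consider homomorphisms
\[
\pi_1(X)\to P\to H\to P'\to\pi_1(X'),
\]
with $P,P'$ superperfect and $H$ finitely presented. Let $f:X\to X'$ be a $P$-good map inducing their composite. Then there are a complex $Y$ with $\pi_1(Y)=H$, a $P$-good map $g:X\to Y$ and a $P'$-good map $h:Y\to X'$, inducing the given homomorphisms, such that $h\circ g$ is homotopic to $f$.
\end{Lem}
\begin{proof}
Take a presentation complex $Y_0$ of $H$, a $P$-good map $g_0:X\to Y_0$ and a $P'$-good map $h_0:Y_0\to X'$. Up to homotopy, $f=h_0g_0+\delta$. By naturality of $o$, the map $h_0g_0$ is $P$-good. So the class of $\delta$ vanishes modulo $J(X')$, and we may take $\delta$ with values in $J(X')$. By~\eqref{equ:J} and $I=I^2$, we can write, for every $2$-cell $e$ of $X$,
\[
\delta(e)=h_{0*}\varepsilon(e)+\textstyle\sum_{i=1}^m\lambda_i(e)\sigma_i,
\]
with $\varepsilon(e)\in J(Y_0)$, $\lambda_i(e)\in I$ and $\sigma_i\in I\pi_2(X')$.

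Let $Y:=Y_0\vee\mathbb S^2_1\vee\dots\vee\mathbb S^2_m$. Extend $h_0$ to $h$ by using $\sigma_i$ on $\mathbb S^2_i$, and put $g:=g_0+\varepsilon+\sum_i\lambda_i[\mathbb S_i^2]$. Then $hg$ is homotopic to $f$. The map $g$ is $P$-good, because we altered $g_0$ by a cochain with values in $J(Y)$. The group $P$ acts on $\pi_2(X')$ through $P'$, so the $\sigma_i$ vanish in the $P'$-coinvariants. Hence $h$ is $P'$-good.
\end{proof}

\begin{Prop}[Acyclic families]\label{prop:family}
Let $G$ be continuously perfect, let $G'\subseteq G$ be a finite subset and let $k\geq6$. For the dyadic rationals $q\in[0,2]$, there are regular neighbourhoods $R_q\subset\R^k$ of compact connected polyhedra of dimension at most two, such that
\begin{enumerate}[(i)]
\item for $p<q$ we have $R_p\subset\inte R_q$, and the inclusion is zero on reduced homology; and
\item for some homomorphism $\pi_1(R_2)\to G$, the image of $\pi_1(R_0)$ contains $G'$.
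\end{enumerate}
\end{Prop}
\begin{proof}
Choose one perfect chain $(P_t)$ for all of $G'$. The universal central extensions $\widetilde P_t$ are superperfect, and we claim that they form a perfect chain. Suppose that $P_s\to P_t$ factors through a finitely presented group $F/R$, with $F$ free of finite rank. The group $F/[F,R]$ is a finitely presented central extension of $F/R$. A lift $F\to\widetilde P_t$ sends $R$ to the centre, so it factors through $F/[F,R]$. The map $\widetilde P_s\to F/R$ lifts to $F/[F,R]$, since central extensions of superperfect groups split. The resulting composite $\widetilde P_s\to\widetilde P_t$ is the canonical map, because lifts from a perfect group to a central extension are unique. This proves the claim, so we may assume that all $P_t$ are superperfect.

Call $f:X\to X'$ \emph{admissible} when, for some $s<t$, it is $P_s$-good for a factorization
\[
\pi_1(X)\to P_s\to P_t\to\pi_1(X').
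\]
Choose $t'\in(s,t)$ and factor $P_s\to P_{t'}$ as $P_s\to P_{s'}\to H\to P_{t'}$, with $s<s'<t'$ and $H$ finitely presented. Lemma~\ref{lem:subdiv} shows that every admissible map is homotopic to a composite of two admissible maps.

Let $X_0$ be a wedge of circles, with generators sent to lifts of $G'$ in $P_0$. Factor $P_{1/2}\to P_1$ through the fundamental group of a complex $X_2$. This gives an admissible map $X_0\to X_2$. Replacing complexes by homotopy equivalent $2$-polyhedra, general position realizes this map as an inclusion $R_0\subset\inte R_2$ of regular neighbourhoods in $\R^k$. Item (ii) holds.

Suppose that $R_p\subset\inte R_q$ realizes an admissible map, and factor it as $h\circ g$ through a complex $Y$. Embed $Y$ in $\inte R_q$ according to $h$, with regular neighbourhood $R'$. Embed the spine of $R_p$ in $\inte R'$ according to $g$. The old and new embeddings of this spine are homotopic in $R_q$, hence ambient isotopic, as $k\geq6$. By uniqueness of regular neighbourhoods, we can thus move $R'$ inside $\inte R_q$ until $R_p\subset\inte R'$. Set $R_{(p+q)/2}:=R'$. Both new inclusions realize admissible maps, so we can continue inductively.
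\end{proof}

The composite of two maps that vanish on reduced homology vanishes on reduced cohomology, with any coefficients. Therefore, every inclusion in (i) does so, and the sets
\[
K_t:=\textstyle\bigcap_{q>t}R_q,\quad t\in[0,1),
\]
are acyclic. They increase with $t$. We have $R_q\subseteq K_q$, and $K_t\subset\inte R_q$ for $t<q$.

\subsection{Plugs}\label{sec:plugs}
Let $n\geq8$ and take a family as above with $k=n-2$. Put $U:=R_1\times[-1,1]\subset\R^{n-1}$ and let $B\subset\R^{n-1}$ be a PL ball with $U\subset\inte B$. The associated \emph{plug} is
\[
\mathcal P:=(U\times[0,1])\cup(B\times\{1\})\subset\R^n .
\]
We call $T:=U\times[0,1]$ its \emph{tube}, with coordinates $(y,t,s)$.

Let $\theta(s):=(1+s)/3$. Let $\mathcal G$ be the decomposition of $\R^n$ into the ball $B\times\{1\}$, the sets
\begin{equation}\label{equ:elements}
K_t\times\{(t,s)\},\quad 0\leq t\leq\theta(s),
\end{equation}
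for $0\leq s<1$, and single points. Let $T^\flat$ be the quotient of $T$ in which the sets~\eqref{equ:elements} are crushed for all $0\leq s\leq1$. Since $\theta$ increases, the motion that increases $s$ is well-defined on $T^\flat$. This motion is where orbits will merge.

The next lemma says that crushing does not change the ambient manifold, although it kills $\pi_1(R_0)$ in each cross-section of the tube.

\begin{Lem}[Plugs]\label{lem:plug}
The following hold.
\begin{enumerate}[(i)]
\item If $C$ is a regular neighbourhood of $\mathcal P$, then the identity of $\partial C$ extends to a homeomorphism $C/\mathcal G\to C$.
\item There is a compact connected PL $(n-1)$-manifold $Z$, with $\partial Z=\partial U\sqcup\partial_1Z$, such that
\[
T^\flat=(Z\times[0,1])\cup T^{\mathrm{sing}} .
\]
Here, $T^{\mathrm{sing}}$ is closed, meets $Z\times[0,1]$ in $\partial_1Z\times[0,1]$ and is preserved by increasing $s$. On $Z\times[0,1]$, increasing $s$ is the product motion. All loops in $R_0\times\{-1\}\subset\partial U$ are null-homotopic in $Z$.
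\end{enumerate}
\end{Lem}

We use the following recognition theorem. A connected homology manifold of dimension at least five is a manifold if it is a Euclidean neighbourhood retract (ENR), has a nonempty open subset that is a manifold, and has the \emph{disjoint disks property}: any two maps from $\mathbb D^2$ can be approximated by maps with disjoint images. Indeed, such a space has a resolution by Quinn~\cite{Quinn}, so Edwards' theorem applies~\cite{Edwards}.

\begin{proof}
Let $\rho:\R^n\to Q:=\R^n/\mathcal G$ be the quotient map and let $S$ be the image of the nondegenerate elements. The decomposition is upper semicontinuous, so $\rho$ is proper and $Q$ is locally compact, separable and metrizable. The set $S$ is compact of dimension two and $Q\setminus S$ is an open subset of $\R^n$. Hence $Q$ is finite-dimensional.

\textit{Step 1: local contractibility.} Let $z\in S$ have parameters $(t_0,s_0)$, with $s_0<1$. Choose $s'>s_0$ and then $t'$ with $t_0<t'\leq\theta(s')$. Choose a dyadic $p\in(t_0,t')$ and an open box $D\ni(t_0,s_0)$ on which $t<p$ and $s<s'$. Then $O:=\rho(\inte R_p\times D)$ is a neighbourhood of $z$. First increase $s$ to $s'$, then increase $t$ to $t'$. Both motions send elements of $\mathcal G$ into elements of $\mathcal G$, and they end inside $K_{t'}\times\{(t',s')\}$. So they contract $O$. Taking $s'$, $t'$ and $D$ close to $(t_0,s_0)$ keeps this contraction in any given neighbourhood of $z$.

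For $z=\rho(B\times\{1\})$, take a slightly larger concentric ball $B'$ and put $O:=\rho(\inte B'\times(1-\epsilon,1+\epsilon))$. Moving $s$ to $1$ deforms $O$ into $\inte B'/B$, which is an open ball.

Thus $Q$ is an ENR. The fibres of $\rho$ are acyclic, so $Q$ is a homology $n$-manifold, by the Vietoris--Begle theorem and Alexander duality.

\textit{Step 2: an observation on slices.} Let $R$ be a compact manifold with connected boundary and let $D$ be an open box. Let $\mathcal E\subseteq R\times D$ be open and contain $\partial R\times D$. Suppose that each slice $\mathcal E_x\subseteq R$ is connected and that $\pi_1(\partial R)\to\pi_1(\mathcal E_x)$ is onto. Then $\mathcal E$ is connected and $\pi_1(\partial R\times D)\to\pi_1(\mathcal E)$ is onto.

Connectedness is clear. The connected covering of $\mathcal E$ associated with the image subgroup has a section over $\partial R\times D$, which extends uniquely over each slice. The extension is continuous, because a path in one slice persists in the nearby slices. So the covering is trivial.

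\textit{Step 3: disjoint disks.} We claim that, for the neighbourhoods of Step 1, the set $O\setminus S$ is nonempty and connected. We also claim that every loop in it bounds a small singular disk that meets $S$ in at most one point, and that this point can be chosen outside any given finite set.

First let $s_0<1$ and let $p'\in[p,t')$ be dyadic. For $t<p'$, the set $R_{p'}\setminus K_t$ is the increasing union of the sets $R_{p'}\setminus R_q$ with $t<q<p'$. These are connected and $\pi_1(\partial R_{p'})$ maps onto their fundamental groups, as all spines have codimension at least three. So Step 2 applies to $(R_{p'}\times D)\setminus\rho^{-1}(S)$. Taking $p'=p$ gives connectedness. For any $p'$, a loop in $O\setminus S$ can be deformed, away from $S$, into a slice $\partial R_{p'}\times\{x\}$. Now increase $s$ to $s'$ and then $t$ to $p'$. The loop avoids $S$ until the last moment, when it is crushed to the point with parameters $(p',s')$. There are infinitely many choices of $p'$.

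Next let $z=\rho(B\times\{1\})$. We check that the slices of the complement of $\rho^{-1}(S)$ in $B'\times(1-\epsilon,1+\epsilon)$ are simply connected. This is clear for $s\geq1$. For $s<1$, Step 2 with parameter $t$ shows that $U\setminus\bigcup_{t}(K_t\times\{t\})$ is connected and that $\pi_1(\partial U)$ maps onto its fundamental group. Since $B'\setminus\inte U$ is simply connected, so is the slice, by van Kampen's theorem. Step 2 with parameter $s$ now shows that $O\setminus S$ is simply connected. The claims follow.

Given a map $\mathbb D^2\to Q$, triangulate $\mathbb D^2$ finely. Use the claims to move the vertices and edges off $S$, and to refill the triangles that are mapped near $S$. We obtain an approximation whose image meets $S$ in a finite set, disjoint from any given finite set. So we can arrange that two disks only meet in $Q\setminus S$, where general position separates them. Hence $Q$ is a manifold.

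\textit{Step 4: proof of (i).} The polyhedron $\mathcal P$ is collapsible, so $C$ is a ball. The compact manifold $C/\mathcal G$ deformation retracts onto $\rho(\mathcal P)$, which contracts by increasing $s$. Its boundary is a sphere, so it is a ball by the topological Poincar\'e theorem. Extend the identity of $\partial C$ by coning.

\textit{Step 5: proof of (ii).} Let $Z^\circ$ be the quotient of $U\setminus(K_{2/3}\times[\frac13,\frac23])$ in which the sets $K_t\times\{t\}$, $0\leq t<\frac13$, are crushed. Since $\frac13\leq\theta\leq\frac23$, the product $Z^\circ\times[0,1]$ is an open subset of $T^\flat$. Steps 1--3, with $s$ omitted and $t'<\frac13$, show that $Z^\circ$ is an $(n-1)$-manifold with boundary $\partial U$.

It has a PL structure away from a closed subset $\alpha\cong[0,\frac13)$. By duality, $H^4(Z^\circ,Z^\circ\setminus\alpha;\Z/2)=0$, as $n-5>1$. So the Kirby--Siebenmann obstruction vanishes and the PL structure near $\partial U$ extends to $Z^\circ$~\cite{KS}. Let $Z\subset Z^\circ$ be a compact connected PL submanifold that is a neighbourhood of $\partial U$ and of the image of $R_0\times[-1,0]$. As $R_0\times\{0\}$ is crushed, the loops in $R_0\times\{-1\}$ are null-homotopic in $Z$. Let $T^{\mathrm{sing}}$ be the closure of the complement of $Z\times[0,1]$.
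\end{proof}

\subsection{Main result}
Let $A\subset\M$ be a compact subpolyhedron of codimension at least three. We consider three conditions.
\begin{enumerate}[(C1)]
\item $A$ is a strong deformation retract of $\M$.
\item $\M$ satisfies the CS conditions.
\item The fundamental group at infinity is represented over $\pi_1(\M)$ by a continuously perfect tower.
\end{enumerate}
Under (C1) we have $H^1_c(\M;\Z/2)=H_{n-1}(A;\Z/2)=0$. So $\M$ is one-ended and the other two conditions make sense. We begin by cutting $\M\setminus A$ into slabs.

\begin{Lem}[Hypersurfaces]\label{lem:hyper}
Let $n\geq8$ and assume (C1)--(C3). There are nested neighbourhoods of infinity $O_i$, $i\in\Z$, with empty intersection and with union $\M\setminus A$, such that the following hold for all $a<b$.
\begin{enumerate}[(a)]
\item $N_a$ is connected, $\pi_1(N_a)\cong\pi_1(W_{a,b})\cong\Gamma_a$, the map $\Gamma_b\to\Gamma_a$ is onto, and $(W_{a,b},N_a)$ is $3$-connected.
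\item $\ker(\Gamma_b\to\Gamma_a)$ is contained in a continuously perfect subgroup of $\ker(\Gamma_b\to\Gamma_{a-1})$.
\item There are based, finitely generated free $\Z\Gamma_i$-modules $L_i$ such that, with coefficients in $\Z\Gamma_a$,
\[
H_k(W_{a,b},N_b)=\begin{cases}L_a&k=2,\\ \Z\Gamma_a\otimes_{\Z\Gamma_b}L_b&k=3,\\0&\text{otherwise},\end{cases}
\]
and the torsion of this pair, with respect to these bases, is zero. For $c>b$, the inclusion and boundary maps
\begin{align*}
H_3(W_{b,c},N_c)&\to H_3(W_{a,c},N_c),\\
H_3(W_{a,b},N_b)&\to H_2(W_{b,c},N_c)
\end{align*}
preserve the bases up to sign.
\end{enumerate}
\end{Lem}
\begin{proof}
For $i\geq1$, choose $O_i$ by Theorem~\ref{thm:Gu}, far from $A$. For $i\leq0$, take complements of the interiors of regular neighbourhoods shrinking to $A$. By (C1), general position and excision, $N_i\to O_i$ is then a homotopy equivalence and $\Gamma_i=\pi_1(\M)$.

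Put $F_i:=H_{n-2}(O_i,N_i;\Z\Gamma_i)$ and choose bases. Note that $F_i=0$ for $i\leq0$. Pass to a subsequence of the positive indices such that the basis of $F_i$ is carried by $W_{i,i+1}$, and such that~\eqref{equ:ladder} holds for a continuously perfect tower $(G_i)$.

All maps in~\eqref{equ:ladder} are onto. So, for $a\geq2$, the group $\ker(\Gamma_b\to G_{a-1})$ is a quotient of $\ker(G_b\to G_{a-1})$, and it is the subgroup required in (b). For $a\leq1$ use $\ker(\Gamma_b\to G_0)$.

With coefficients in $\Z\Gamma_a$, the triple $(O_a,W_{a,b},N_a)$ gives an exact sequence
\begin{multline*}
0\to H_{n-2}(W_{a,b},N_a)\to F_a\to\Z\Gamma_a\otimes F_b\\
\to H_{n-3}(W_{a,b},N_a)\to0,
\end{multline*}
and all other homology groups of $(W_{a,b},N_a)$ vanish. The middle map is zero, since $F_a$ is carried by $W_{a,b}$. So the two outer groups are identified with $F_a$ and $\Z\Gamma_a\otimes F_b$, compatibly with the exact sequences of triples. The theorems of van Kampen and Hurewicz now give (a).

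Take for $O_i'$ the union of $N_i$ and one $(n-2)$-cell for each basis element of $F_i$. By the sum formula, $\tau_i$ is the torsion of $(W_{i,i+1},N_i)$ with the above homology bases. By (C2), $\tau_i=\mu_i-\mu_{i+1}$ for $i\geq1$, and we define $\mu_0,\mu_{-1},\dots$ by the same equation. An $h$-cobordism on $N_i$ with torsion $\mu_i$ is invertible, so it embeds in a collar of $N_i$ in $O_i$. Move $N_i$ across it. This preserves all previous properties and replaces $\tau_i$ by $\tau_i-\mu_i+\mu_{i+1}=0$. By the sum formula, every $(W_{a,b},N_a)$ then has zero torsion. Poincar\'e duality turns these statements into (c), with $L_i$ the dual of $F_i$.
\end{proof}

Since the homology in (c) is free, (c) persists under any further extension of the coefficient ring.

\begin{Lem}[$\Leftarrow$ Realization]\label{lem:suff}
If $n\geq8$ and (C1)--(C3) hold, then $A$ is a global attractor of a semi-flow on $\M$ that fixes $A$ pointwise.
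\end{Lem}
\begin{proof}
The idea is to insert overlapping plugs, so that what remains of each slab outside the singular parts is a product. We use the hypersurfaces of Lemma~\ref{lem:hyper}, and we call the outer end of a slab its \emph{top}.

\textit{Step 1: placing the plugs.} For each $j\geq-1$ we embed a plug $\mathcal P_j$, together with a neighbourhood, such that
\begin{itemize}
\item its tube $T_j=U_j\times[0,1]$ runs from $N_{2j+3}$, at $s=0$, to $N_{2j-1}$, at $s=1$, and crosses the intermediate $N_i$ in slices of constant $s$;
\item its ball $B_j$ lies in $N_{2j-1}$;
\item the normal closure of the image of $\pi_1(R_0)$ in $\Gamma_{2j+3}$ contains $\ker(\Gamma_{2j+3}\to\Gamma_{2j})$; and
\item different plugs are disjoint.
\end{itemize}
For $j\leq-2$ this kernel is trivial and no plug is used. Operations below that refer to a missing plug are void.

The groups $\Gamma_i$ are finitely presented, so the kernel is the normal closure of a finite set. By (b) and Proposition~\ref{prop:family}, there are a family $(R_q)$ in $\R^{n-2}$ and a homomorphism
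\[
\pi_1(R_2)\to\ker(\Gamma_{2j+3}\to\Gamma_{2j-1})
\]
under which the image of $\pi_1(R_0)$ contains this set. Realize the homomorphism by a map $R_2\to N_{2j+3}$. Restrict it to the spine $X$ of $R_1$ and approximate by an embedding.

By (a), each $W_{i,i+1}$ can be built on $N_i$ without handles of index at most two~\cite{Wall}. Dually, it is built on $N_{i+1}$ with attaching spheres of dimension at most $n-4$. These miss a $2$-polyhedron by general position. So a regular neighbourhood $U_j$ of $X$ in $N_{2j+3}$ extends, slab by slab, to a product $U_j\times[0,1]$ ending in $N_{2j-1}$.

The map $R_2\to W_{2j-1,2j+3}$ is trivial on $\pi_1$. Its lift to the universal cover is classified by an element of $H^2(R_2;\pi_2)$, because $R_2$ has a $2$-dimensional spine. This element restricts to zero on $R_1$. Hence $X\times\{1\}$ is null-homotopic in the slab, and by (a) also in $N_{2j-1}$. As $n-1\geq7$, it bounds an embedded cone there. A regular neighbourhood of the cone is a ball $B_j$, and we shrink $U_j$ to fit in its interior. Since $X$ unknots in $\R^{n-1}$, we can identify $U_j$ with $R_1\times[-1,1]$, relative to $X$. Collars of the two end hypersurfaces extend the embedding to a neighbourhood of the plug.

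Finally, the cores $X\times[0,1]$ have dimension at most three and $3+3<n$. In a hypersurface there is at most one cone, and $3+2<n-1$. So small isotopies preserving all $N_i$ make the cores and cones of different plugs disjoint. Shrinking the tubes and balls then makes the plugs disjoint.

Let $\M'$ be obtained from $\M$ by crushing the decompositions of all plugs. Apply Lemma~\ref{lem:plug}(i) in disjoint regular neighbourhoods of the plugs, forming a locally finite family. This gives a homeomorphism $\M'\cong\M$ that is the identity near $A$. It suffices to construct the semi-flow on $\M'$.

\textit{Step 2: replacing tubes.} Let $Z_j$ be the manifold of Lemma~\ref{lem:plug}(ii) for $\mathcal P_j$. If $T_j$ crosses a slab $W$ in $U_j\times[s_1,s_2]$, let $W[j]$ be the PL manifold obtained by replacing this product with $Z_j\times[s_1,s_2]$. We use the same notation for hypersurfaces, and write $W[j,j+1]$ when two tubes are replaced.

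Removing a tube does not change $\pi_1$. So $\pi_1(W[j])$ is the pushout of
\[
\pi_1(W)\leftarrow\pi_1(\partial U_j)\to\pi_1(Z_j),
\]
and likewise for hypersurfaces. In this pushout $\pi_1(R_0)$ dies. By Step 1, inclusions therefore identify the fundamental groups of all $N_a[j]$ and $W_{a,b}[j]$ with indices in $[2j,2j+3]$. Call this common group $\Lambda_j$.

We have only exchanged one product for another. Hence, by excision, the chain complex of a modified slab relative to its top is simply equivalent to that of the original slab, with extended coefficients. These equivalences are compatible with inclusions and boundary maps, so (c) also holds for modified slabs.

\textit{Step 3: producing $s$-cobordisms.} This step adapts the last step of Siebenmann's argument~\cite{Sieb}. Both spaces in the pair $(W_{2j,2j+1}[j],N_{2j+1}[j])$ have fundamental group $\Lambda_j$. For a pair $(Y,Y')$ of simply connected complexes, the maps
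\[
\pi_3(Y,Y')\to\pi_3(Y/Y')\to H_3(Y,Y')
\]
are onto, by homotopy excision and the Hurewicz theorem. So the basis of $H_3$ of our pair, with coefficients in $\Z\Lambda_j$, is represented by maps of $3$-disks.

By general position, these disks can be taken to be properly embedded, mutually disjoint and disjoint from $T_{j-1}$ and $B_{j+1}$. Thicken them to a union $h_j\subset W_{2j,2j+1}[j]$ of $3$-handles attached to the interior of $N_{2j+1}[j]$. Put
\[
\widehat W_j:=W_{2j+1,2j+3}[j,j+1],\quad
\Omega_j:=\overline{\widehat W_j\setminus h_{j+1}}\cup h_j .
\]
That is, we carve out $h_{j+1}$ at the top and attach $h_j$ at the bottom. Then $\Omega_j$ is a compact PL cobordism, whose side boundary is the product of $\partial_1Z_j\sqcup\partial_1Z_{j+1}$ with an interval.

Both ends of $W_{2j+1,2j+3}[j]$ have the fundamental group of the whole. This remains true for $\widehat W_j$, as we take the same pushout three times. It remains true for $\Omega_j$, since the handles have index three and $n\geq8$. Let $\Lambda:=\pi_1(\Omega_j)$. It receives homomorphisms from $\Lambda_j$ and $\Lambda_{j+1}$, and thereby from $\Gamma_{2j}$. So we may use (c) with coefficients in $\Z\Lambda$.

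Relative to its top, $\widehat W_j$ has based homology in degrees two and three only, and zero torsion. By the first map in (c), the cores of $h_{j+1}$ represent the basis in degree three. Carving them out leaves only the homology in degree two. By the second map in (c), the attaching spheres of $h_j$ represent the basis of what is left. By the sum formula, $\Omega_j$ is acyclic relative to its top, with zero torsion. By duality it is an $s$-cobordism. Hence $\Omega_j$ has a product structure that extends the given one on its side.

\textit{Step 4: the semi-flow.} The ball $B_{j+2}$ is a PL ball in the interior of the top of $\Omega_j$. So $\Omega_j/B_{j+2}$ is homeomorphic to $\Omega_j$, relative to the side and the bottom, and is again a product. Glue to its side the parts of $T_j^{\mathrm{sing}}$ and $T_{j+1}^{\mathrm{sing}}$ that lie between $N_{2j+3}$ and $N_{2j+1}$, and call the result $D_j^\flat$.

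The product structure and the motion that increases $s$ agree along the side. Together they give a continuous height $v:D_j^\flat\to[j,j+1]$, equal to $j$ exactly on the bottom and to $j+1$ exactly on the top. They also give points $r_c(x)$, defined and jointly continuous for $j\leq c\leq v(x)$, such that
\begin{equation}\label{equ:descent}
v(r_c(x))=c,\quad r_{v(x)}(x)=x,\quad r_b\circ r_c=r_b\ \ (b\leq c).
\end{equation}

The natural map $D_j^\flat\to\M'$ only identifies points of the bottom, where $B_{j+1}$ is crushed and $T_{j-1}$ begins. So $v$ and $r$ descend to its image $D_j$. The sets $D_j$ form a locally finite cover of $\M'\setminus A$. They overlap only in that the bottom of $D_j$ is the top of $D_{j-1}$. By concatenation, we obtain a proper map $v:\M'\setminus A\to\R$, tending to $-\infty$ exactly at $A$, and continuous $r_c(x)$ satisfying~\eqref{equ:descent} for all $c\leq v(x)$.

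For an increasing homeomorphism $\eta:\R\to\R$, define
\[
\varphi^t(x):=r_{\eta^{-1}(\eta(v(x))-t)}(x)\quad\text{for }x\notin A,
\]
and $\varphi^t(x):=x$ for $x\in A$. The semi-group property follows from~\eqref{equ:descent}. Fix a metric on $\M'$. By uniform continuity of $r$ on compact sets, we can take $\eta$ so steep that, for $t\leq1$ and $m\geq1$, the map $\varphi^t$ moves the points of $D_{-m}$ by less than $1/m$. Then $\varphi$ is continuous at $A$ for $t\leq1$, and hence for all $t$. The sets $A\cup\{v<c\}$ form a basis of positively invariant neighbourhoods of $A$, and every orbit enters each of them. So $A$ is a global attractor.
\end{proof}

The converse needs no restriction on the dimension.

\begin{Lem}[$\Rightarrow$ Realization]\label{lem:nec}
Suppose that $\M$ is one-ended and has a global attractor $A$, which may be any compact set. Then $\M$ satisfies the CS conditions, and its fundamental group at infinity is represented by a continuously perfect tower that starts with $\pi_1(\M\setminus A)$.
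\end{Lem}
\begin{proof}
Let $\widehat\M$ be the inverse limit of the compact sets $\{V\leq c\}$ under the retractions $r_c$, as $c\to\infty$. It is compact and metrizable. The map $x\mapsto(r_c(x))_c$ has dense image. It identifies $\{V<c\}$ with the open set of threads $(x_b)_b$ with $V(x_c)<c$. So $\widehat\M$ is a compactification of $\M$. The homotopy given by $H_0:=\mathrm{id}$ and $H_t((x_b)_b):=x_{1/t}$ is continuous, since it does not change the coordinate $x_c$ when $1/t\geq c$. Theorem~\ref{thm:CS} gives the CS conditions.

By Lemma~\ref{lem:funnel}, every component of $\{V>c\}$ is unbounded. As $\M$ is one-ended, this set is connected. The groups $G_k:=\pi_1(\{V>k\})$, $k\geq0$, represent the fundamental group at infinity. They form a continuously perfect tower by Lemma~\ref{lem:funnel} and Proposition~\ref{prop:acyclic}.
\end{proof}

\begin{Thm}[Prescribed attractor]\label{thm:main}
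Let $\M$ be a connected open PL manifold of dimension $n\geq8$ and let $A\subset\M$ be a compact subpolyhedron of codimension at least three. Then $A$ is a global attractor of some semi-flow on $\M$ if and only if (C1), (C2) and (C3) hold.

In particular, $\M$ is the domain of attraction of an equilibrium if and only if it is contractible, it satisfies the CS conditions, and its fundamental group at infinity is represented by a continuously perfect tower that starts with the trivial group.
\end{Thm}
\begin{proof}
Sufficiency is Lemma~\ref{lem:suff}. Conversely, let $A$ be a global attractor. For small $c$, the set $\{V\leq c\}$ lies in a regular neighbourhood of $A$. Concatenating the two deformations gives (C1), as in~\cite{MB,Jongeneel}. So $\M$ is one-ended. Since $\pi_1(\M\setminus A)=\pi_1(\M)$, Lemma~\ref{lem:nec} gives (C2) and (C3).
\end{proof}

\begin{Thm}[Arbitrary attractor]\label{thm:free}
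A connected, one-ended, open PL manifold of dimension $n\geq8$ is the domain of attraction of some compact attractor if and only if it satisfies the CS conditions and its fundamental group at infinity is represented by a continuously perfect tower.
\end{Thm}
\begin{proof}
Necessity is Lemma~\ref{lem:nec}. For sufficiency, observe that $A$ and $G_0$ entered the proof of Lemma~\ref{lem:hyper} only through the indices $i\leq0$ and through (b) for $a\leq1$. So we have (a) and (c) for $a\geq1$, and (b) for $a\geq2$. This is all that the proof of Lemma~\ref{lem:suff} uses to construct $\mathcal P_j$, $h_j$ and $D_j$ for $j\geq1$.

We obtain a neighbourhood of infinity $\bigcup_{j\geq1}D_j$ in $\M'\cong\M$, a proper height $v$ on it with values in $[1,\infty)$, and maps $r_c$ as in~\eqref{equ:descent}. Let $A$ be the complement of $\{v>1\}$. Let $\varphi^t$ fix $A$, and put $\varphi^t(x):=r_{1+e^{-t}(v(x)-1)}(x)$ elsewhere. Then $A$ is a global attractor.
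\end{proof}

For tame manifolds, the criterion concerns a single group.

\begin{Cor}[Tame manifolds]\label{cor:tame}
Let $\M$ be the interior of a compact PL manifold $\overline\M$ of dimension $n\geq8$ with connected boundary. Let $A$ be a compact subpolyhedron of codimension at least three and a strong deformation retract of $\M$. Then $A$ is a global attractor of some semi-flow if and only if $\pi_1(\partial\overline\M)\to\pi_1(\overline\M)$ is onto with a continuously perfect kernel.
\end{Cor}
\begin{proof}
Condition (C2) holds, and we can take all $\Gamma_i$ equal to $\Gamma:=\pi_1(\partial\overline\M)$. Under (C3), the map $\Gamma\to\pi_1(\M)$ is onto and its kernel is a quotient of $\ker(G_1\to G_0)$, by~\eqref{equ:ladder}. For the converse, take $G_i:=\Gamma$ for $i\geq1$.
\end{proof}

\subsection{Examples}
We first compare with a known case. The boundary of a compact contractible PL manifold is a homology sphere, so its fundamental group is finitely generated and perfect. By Corollary~\ref{cor:tame}, for $n\geq8$ the interior is the domain of attraction of an equilibrium. This agrees with~\cite{AG}.

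The remaining examples share one construction, a reverse plus construction of the kind used in the theory of pseudo-collars~\cite{Gu,GT}. Fix $n\geq8$. Let $\Theta$ be a finite complex of dimension at most three that retracts onto a circle $\ell\subset\Theta$. Assume that the associated infinite cyclic cover has the homology of a point, and let $\Pi$ be the fundamental group of this cover.

Let $N$ be a closed connected PL $(n-1)$-manifold and let $g\in\pi_1(N)$ have infinite order. Embed $\ell$ in $N\times\{1\}$, representing $g$. Perturb the retraction $\Theta\to\ell$ to an embedding in $N\times[0,1]$ with $\Theta\setminus\ell$ in the interior. Removing an open regular neighbourhood of $(N\times\{1\})\cup\Theta$ leaves a cobordism $W$ from $N$ to a manifold $N'$. By general position,
\[
\pi_1(W)=\pi_1(N),\quad \pi_1(N')=\pi_1(N)*_{\langle g\rangle}\pi_1(\Theta).
\]
The kernel of $\pi_1(N')\to\pi_1(N)$ is a free product of copies of $\Pi$, one for each coset of $\langle g\rangle$. The pair $(\Theta,\ell)$ is acyclic over $\Z[\Z]$, and $\Wh(\Z)=0$. So excision and duality show that $N\to W$ is a simple homotopy equivalence. We use $W$ in two ways.
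\begin{itemize}
\item Attach $W$ to $\mathbb S^1\times\mathbb D^{n-1}$, with $g$ a generator, and call the interior $\M_1(\Theta)$. It strongly deformation retracts onto the core circle $A$. The kernel in Corollary~\ref{cor:tame} is $\Pi$.
\item Start with a compact contractible manifold whose boundary group has an element $g$ of infinite order. A boundary connected sum of two of Newman's manifolds~\cite{Newman} will do. Attach such cobordisms indefinitely, always with the same $g$, to obtain a contractible manifold $\M_\infty(\Theta)$. Every $N_i\to O_i$ is a homotopy equivalence, that is, $\M_\infty(\Theta)$ is pseudo-collarable. All $\tau_i$ vanish, so the CS conditions hold. For $b>a\geq1$, the group $\ker(\Gamma_b\to\Gamma_a)$ is a nonempty free product of copies of $\Pi$.
\end{itemize}

\begin{Ex}[Perfect is not enough]\label{ex:BG}
Let $\Theta$ be the presentation complex of the Baumslag--Gersten group
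\[
\langle a,\ell\mid(\ell a\ell^{-1})a(\ell a\ell^{-1})^{-1}=a^2\rangle .
\]
Its infinite cyclic cover has the homology of a point, and
\[
\Pi=\langle a_k,\ k\in\Z\mid a_{k+1}a_ka_{k+1}^{-1}=a_k^2\rangle .
\]
This nontrivial perfect group is the union of its subgroups $\langle a_k,\dots,a_l\rangle$, which are iterated amalgams of copies of $\Z[\frac12]\rtimes\Z$. Killing $a_k$ retracts such a subgroup onto $\langle a_{k+1},\dots,a_l\rangle$, with kernel a free product of copies of $\Z[\frac12]$.

Having no nontrivial perfect subgroup is preserved by extensions. It is also preserved by free products, since the kernel of the map to the direct sum is free. By induction, no finitely generated subgroup of a free product of copies of $\Pi$ contains a nontrivial perfect subgroup. But the image of $P_0$ in Definition~\ref{def:cp} is perfect and lies in a finitely generated subgroup. Hence these free products have no nontrivial continuously perfect subgroups.

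So the circle $A\subset\M_1(\Theta)$ is not a global attractor of any semi-flow. This is so although $\M_1(\Theta)$ is the interior of a compact manifold, and the inclusion of $A$ is both a cofibration and a homotopy equivalence.

Likewise, the contractible manifold $\M_\infty(\Theta)$ has no compact global attractor at all. Otherwise, Lemma~\ref{lem:nec} and~\eqref{equ:ladder} would place $\ker(\Gamma_b\to\Gamma_a)\neq1$, for suitable $b>a$, in a continuously perfect subgroup of $\ker(\Gamma_b\to\Gamma_1)$. In particular, it has no complete $\mathrm{CAT}(0)$ metric. So pseudo-collarability alone, the hypothesis in the 2016 version of~\cite{AF}, does not guarantee such a metric.
\end{Ex}

\begin{Ex}[Thompson's group]\label{ex:Thompson}
For an open interval $J\subseteq\R$, let $F(J)$ be the group of PL homeomorphisms of $\R$ with compact support in $J$, dyadic breakpoints and slopes that are powers of two. If $J$ has dyadic endpoints, then $F(J)$ is the commutator subgroup of Thompson's group $F$, which is simple and nonabelian~\cite{CFP}. Taking unions, every $F(J)$ is perfect. If $J$ is relatively compact in $J'$, then $F(J)\to F(J')$ factors through a copy of $F$, which is finitely presented~\cite{CFP}. So $P_t:=F((-1-t,1+t))$ is a perfect chain.

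The universal central extensions $\widetilde P_t$ form a perfect chain too, by the proof of Proposition~\ref{prop:family}. Conjugation by $x\mapsto2x$ identifies $\widetilde P_1$ with $P:=\widetilde P_0$. The chain thus gives an endomorphism $P\to H\to P$, with $H$ finitely presented. Take a $P$-good self-map of a presentation complex of $H$ that induces $H\to P\to H$, and let $\Theta$ be its mapping torus. Good maps vanish on reduced homology, so the infinite cyclic cover has the homology of a point.

Its fundamental group $\Pi$ is the direct limit of $P\to P\to\cdots$, which is continuously perfect by construction. It is a central extension of $F(\R)$. A nontrivial finitely generated subgroup of $F(\R)$ maps onto $\Z$, through the slope at the left end of its support. It follows that neither $\Pi$, nor a free product of its copies, has a nontrivial finitely generated perfect subgroup.

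By Corollary~\ref{cor:tame}, the circle $A\subset\M_1(\Theta)$ is a global attractor. For $\M_\infty(\Theta)$, the groups $\Gamma_i$ are finitely generated and perfect, so the tower $1\leftarrow\Gamma_1\leftarrow\Gamma_2\leftarrow\cdots$ is continuously perfect. By Theorem~\ref{thm:main}, $\M_\infty(\Theta)$ is the domain of attraction of an equilibrium. In both cases, orbits merge so as to kill a group in which the fundamental group of every finite acyclic complex has trivial image.
\end{Ex}

\section{Future work}
Sufficiency below dimension eight is not settled here. The bound arises because Proposition~\ref{prop:family} needs $k\geq6$, and a plug uses two further coordinates. Other directions are: (i) prescribed attractors that are wild or of codimension at most two; (ii) prescribed dynamics on the attractor; and (iii) deciding whether a manifold as in Theorem~\ref{thm:free} can fail to be pseudo-collarable. The last question arises because the groups in a continuously perfect tower are not required to be finitely presented.

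\end{document}
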